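# A dimension-free Fenchel duality theorem for nearly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fenchel's problem $\inf(f-g)$ when the Borel functions $f$ and $-g$ satisfy the convexity inequality for only one ratio each, and only up to an error $\varepsilon$. In $\mathbb R^n$ the duality gap can then be of order $\varepsilon\log n$. We prove that this loss is confined to a very small set. Suppose that the optimal value is finite and that the feasible set has positive measure for a log-concave probability measure. Then one multiplier satisfies the two inequalities expressing strong duality, up to $t\varepsilon$, outside a set whose measure is doubly exponentially small in $t$. The constants depend only on the two ratios, and the doubly exponential form is optimal. The theorem extends to separable Fréchet spaces, with measurable affine multipliers, under semicontinuity or a boundedness condition that needs no interior points. For Gaussian and log-concave product measures neither condition is needed, and for $\varepsilon=0$ we obtain Fenchel's equality with essential infima and suprema. The general case uses the recently proved Kannan–Lovász–Simonovits inequality.

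**Keywords.** Fenchel duality, nearly convex functions, Hyers–Ulam stability, log-concave measures

**AMS subject classification (2020).** 26B25, 39B82, 49N15, 52A23

## 1 Introduction

Fenchel's duality theorem ([22]) can be read as a statement about separation. If $f$ is convex, $g$ is concave, their domains overlap suitably and $v=\inf(f-g)$ is finite, then some affine function $\ell$ satisfies

$$g+v\le \ell\le f. \tag{1}$$

The slope of $\ell$ solves the dual problem. It is natural to ask how much convexity this conclusion requires.

Boţ, Grad and Wanka ([7]) proved it in $\mathbb R^n$ for nearly convex functions, which obey the convexity inequality for a single ratio ([1], [14]). They assumed that the epigraphs have non-empty relative interiors. Their proof shows that such functions can fail to be convex only on the relative boundaries of their domains. To reach, for instance, continuous non-convex functions, one has to allow an error $\varepsilon$ in the inequality.

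At this point the dimension becomes an obstacle. By the theorem of Hyers and Ulam ([16]), in Cholewa's form ([11]), an $\varepsilon$-convex function in $\mathbb R^n$ is within $O(\varepsilon\log n)$ of a convex one. This gives (1) with an error of the same order. The logarithm is unavoidable, even for approximately affine functions ([12], [18]), and in infinite dimensions there is no general bound ([9]). The dimension-free estimates known to us restrict the geometry of the domain. They concern, for example, Lipschitz functions on balls of B-convex spaces (see [12]) or approximately affine functions on balls of K-spaces ([8]). Even for convex functions, the usual infinite-dimensional duality theorems depend on interiors or their generalizations (see [6]).

Our aim is to show that the dimension disappears when (1) is required only on most of the space. Here "most" may refer to any log-concave measure $\mu$ that charges the feasible set, such as normalized volume on a convex body. In $\mathbb R^n$, for Borel functions and fixed ratios, we find one $\ell$ which satisfies (1) up to

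$$O\big(\varepsilon\log\log(4/\delta)\big)$$

outside a set of measure $\delta$, simultaneously for all $\delta\in(0,1)$. No Lipschitz condition is imposed, and the two ratios may differ. Under the conditions of Theorem 3.1 or Theorem 4.1 the same holds in infinite dimensions.

Section 2 collects the notation, the results we cite and six lemmas. Section 3 contains the main theorem, its formulation through conjugate functions and an example showing that it is sharp. Section 4 removes the regularity condition in finite dimensions and for product measures. Section 5 concludes the paper.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real separable Fréchet space, for instance $\mathbb R^n$, $\mathbb R^{\mathbb N}$ or a separable Banach space. We fix a Borel probability measure $\mu$ on $X$ which is *log-concave*: its image under every continuous linear map onto some $\mathbb R^k$ has a log-concave density. In particular, $\mu$ is not carried by a closed hyperplane.

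Let $\mathcal A$ be the closure in $L^2(\mu)$ of the continuous affine functions. We call its elements *measurable affine functions*. In $\mathbb R^n$ they are the ordinary affine functions. The letter $C$ denotes absolute constants, which may change from line to line.

**Definition 2.1.** A function $f:X\to(-\infty,+\infty]$ is *nearly convex with ratio* $\alpha\in(0,1)$ *and defect* $\varepsilon\ge0$ if

$$f(\alpha x+(1-\alpha)y)\le\alpha f(x)+(1-\alpha)f(y)+\varepsilon$$

for all $x,y\in\operatorname{dom}(f)=\{f<+\infty\}$. A function $g$ is *nearly concave* if $-g$ is nearly convex, and then $\operatorname{dom}(g)=\{g>-\infty\}$. A function is *approximately convex* if it satisfies the inequality for every ratio with defect $1$.

Let $h$ be approximately convex and let $z=\sum_{j=0}^{N-1}\lambda_jz_j$ be a convex combination of points of its domain. Grouping the points along a balanced binary tree, or splitting them off one at a time, gives

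$$h(z)\le\sum_j\lambda_jh(z_j)+\lceil\log_2N\rceil, \tag{2}$$

$$h(z)\le\sum_j\lambda_j\big(h(z_j)+j+1\big). \tag{3}$$

We use the following known results.

**Theorem 2.1.** *There are absolute constants $C_0,L\ge1$ such that the following hold.*

*(a) If $\nu$ is log-concave on $\mathbb R^k$ with identity covariance, and $\varphi$ is $1$-Lipschitz with $\int\varphi\,d\nu=0$, then $\int e^{\varphi/C_0}d\nu\le e$.*

*(b) A log-concave probability density on $\mathbb R^k$ with covariance matrix $\Sigma$ is bounded by $L^k(\det\Sigma)^{-1/2}$.*

*(c) If $A,B,S\subseteq X$ are Borel, $\lambda\in(0,1)$ and $\lambda A+(1-\lambda)B\subseteq S$, then $\mu(S)\ge\mu(A)^\lambda\mu(B)^{1-\lambda}$. Every Borel affine subspace has measure $0$ or $1$.*

Part (a) follows, by the argument of Gromov and Milman ([15]), from the dimension-free Poincaré inequality conjectured by Kannan, Lovász and Simonovits. That inequality is Theorem 1.1 of the preprint [3]; see also [2]. For product measures it is classical. Part (b) is the slicing theorem ([17]), and part (c) is due to Borell ([5]).

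We next introduce coordinates. Choose a sequence in the dual of $X$ which separates points and which, together with the constants, spans a dense subspace of $\mathcal A$. The Gram–Schmidt process turns it into uncorrelated functionals of variance one, indexed by $I=\{1,\dots,n\}$ or $I=\mathbb N$. They give a continuous linear injection of $X$ into $\mathbb R^I$, which maps Borel sets to Borel sets. We regard $X$ as a subspace of $\mathbb R^I$.

Let $H=\ell^2(I)$, with norm $|\cdot|$ and inner product $\theta\cdot z$. Every $\ell\in\mathcal A$ has the form $c+\sum_j\theta_j(x_j-\int x_j\,d\mu)$ with a *slope* $\theta\in H$. For a probability measure $P$ with bounded density with respect to $\mu$, let $b(P)\in\mathbb R^I$ be its coordinatewise barycenter. For two such measures, Bessel's inequality gives $b(P)-b(Q)\in H$, and

$$\int\ell\,dP-\int\ell\,dQ=\theta\cdot\big(b(P)-b(Q)\big). \tag{4}$$

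The first lemma is a standard argument (cf. [19], [20]).

**Lemma 2.1.** *Let $f$ be nearly convex with ratio $\alpha$ and defect $\varepsilon$, and let $0<a\le\min\{\alpha,1-\alpha\}$. Then $f$ satisfies the convexity inequality with defect $\varepsilon/a$ for a dense set of ratios in $[0,1]$.*

**Proof.** Call such ratios *admissible*. Clearly $0$ and $1$ are admissible. If $\lambda$ is admissible, so are $\alpha\lambda$ and $\alpha+(1-\alpha)\lambda$, since their defects are at most $\varepsilon+(1-a)\varepsilon/a=\varepsilon/a$. These two maps of $\lambda$ are contractions whose images cover $[0,1]$, and density follows. □

**Lemma 2.2.** *If $\mu(B)>0$, there is $c_B>0$ such that $\int_B|\ell|\,d\mu\ge c_B\|\ell\|_2$ for all $\ell\in\mathcal A$.*

*Consequently, let $\Psi:\mathbb R\to[0,\infty)$ be convex, non-constant and zero on $(-\infty,0]$, and put $\Psi(-\infty)=0$. Let $\varphi>-\infty$ and $\psi<+\infty$ be Borel functions which are both finite on a set of positive measure. Then the functional*

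$$\ell\mapsto\int\big[\Psi(\ell-\varphi)+\Psi(\psi-\ell)\big]d\mu$$

*has weakly compact sublevel sets in $\mathcal A$.*

**Proof.** It suffices to prove the first assertion for a continuous non-constant $\ell$, with standard deviation $\sigma$. By Theorem 2.1(b), the set $\{|\ell|\le\sigma\mu(B)/(4L)\}$ has measure at most $\mu(B)/2$. Hence $\int_B|\ell|\,d\mu\ge\sigma\mu(B)^2/(8L)$. Also $\int_B|\ell|\,d\mu\ge\mu(B)|\int\ell\,d\mu|-\sigma$. These two bounds give the assertion.

The sublevel sets are convex, and closed by Fatou's lemma. Since $\Psi$ grows at least linearly, they are bounded by the first assertion, applied to $B=\{\varphi\le M,\ \psi\ge-M\}$ with $M$ large. □

For $s\ge0$ put

$$\omega(s)=\log\big(1+\log(1+s)\big).$$

This function is increasing and satisfies $\omega(s)\le s$ and $\omega(st)\le\omega(s)+\omega(t)$. The next lemma is a weighted form of the usual passage from concentration to transport (cf. [4]).

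**Lemma 2.3.** *Let $P=p\mu$ and $Q=q\mu$ be probability measures with bounded densities. There are random vectors $U,V$ with laws $P,Q$ such that $\mathbb E|U-V|<\infty$ and*

$$\mathbb E\log(1+|U-V|)\le\int\omega(p)\,dP+\int\omega(q)\,dQ+C.$$

**Proof.** First let $P'\le e^d\mu$ be a probability measure. Let $\varphi$ be a $1$-Lipschitz function of the first $k$ coordinates with $\int\varphi\,d\mu=0$. Jensen's inequality and Theorem 2.1(a) give

$$\int\varphi\,dP'\le C_0\log\int e^{\varphi/C_0}dP'\le C_0(d+1).$$

By the Kantorovich–Rubinstein theorem, some coupling of $P'$ and $\mu$ has expected Euclidean distance at most $C_0(d+1)$ in the first $k$ coordinates. The sets of such couplings are weakly compact and decrease with $k$. Hence one coupling $(U,Z)$ satisfies $\mathbb E|U-Z|\le C_0(d+1)$.

Let $\pi_j$ be the $P$-measure of $\{2^j\le e^{\omega(p)}<2^{j+1}\}$, for $j\ge0$. When $\pi_j>0$, the conditional measure on this set qualifies as $P'$, with $d+1=2^{j+1}+\log(1/\pi_j)$. Mixing the resulting couplings gives a coupling of $P$ and $\mu$ with

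$$\mathbb E\big[e^{-\omega(p(U))}|U-Z|\big]\le C_0\sum_j\pi_j\big(2+2^{-j}\log(1/\pi_j)\big)\le3C_0.$$

Thus $\mathbb E|U-Z|<\infty$, and by Jensen's inequality

$$\mathbb E\log(1+|U-Z|)\le\int\omega(p)\,dP+\log(1+3C_0).$$

Do the same for $Q$, glue the two couplings along $Z$, and use $1+|U-V|\le(1+|U-Z|)(1+|V-Z|)$. □

The following lemma says that reweighting can move a barycenter in all but a few directions. It is similar in spirit to Chang's lemma ([10]). Put $R=4e^2L$.

**Lemma 2.4.** *Let $P_0\le e^d\mu$ be a probability measure. There is a closed subspace $F\subseteq H$ of codimension at most $d+1$ such that for every $z\in F$ some Borel function $w$ satisfies*

$$|w|\le R|z|,\qquad\int w\,dP_0=0,\qquad\int x\,w(x)\,dP_0=z.$$

*If $P_0=\mu(\cdot\,|B)$, one may instead take $F=H$, with $1/c_B$ in place of $R$.*

**Proof.** For finitely supported $\theta$ put $N(\theta)=\min_c\int|\theta\cdot x-c|\,dP_0$. Choose $\theta_1,\theta_2,\dots$ for as long as possible so that $N(\theta_i)\le1$ and each $\theta_i$ has distance at least $R$ from the span of its predecessors.

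Suppose that $k$ vectors have been chosen, with minimizing constants $c_i$. Under $\mu$, the vector $\zeta=(\theta_i\cdot x-c_i)_{i\le k}$ is log-concave, and its covariance determinant is at least $R^{2k}$. By Markov's inequality, $P_0\{\|\zeta\|_1\le2k\}\ge1/2$. The $\ell^1$-ball of radius $2k$ has volume $(4k)^k/k!\le(4e)^k$. Theorem 2.1(b) therefore gives

$$\tfrac12\le e^d(4eL/R)^k=e^{d-k}.$$

So the construction stops with $k\le d+1$.

Let $F$ be the orthogonal complement of the chosen vectors. By maximality and homogeneity, the projection of any finitely supported $\theta$ onto $F$ has norm at most $RN(\theta)$. For $z\in F$, the functional $(\theta\cdot x-c)\mapsto\theta\cdot z$ is thus well defined on a subspace of $L^1(P_0)$ and has norm at most $R|z|$. A Hahn–Banach extension is represented by the required $w$.

For the last assertion, repeat this step using $|\theta|\le N(\theta)/c_B$, which follows from Lemma 2.2. □

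We now combine Maurey's empirical method ([21]) with Carathéodory's argument. Approximation by convex combinations of few points was applied to approximately convex sets in [12] and in the works cited there.

**Lemma 2.5.** *Let $h$ be approximately convex on $H$, and let $F\subseteq H$ be a closed subspace of finite codimension $k$. Let $D$ and $\xi$ be integrable random elements of $H$ and $\mathbb R$ with $h(D)\le\xi$ almost surely. For every $\delta\in(0,1]$ there is $y\in\mathbb ED+F$ such that $|y-\mathbb ED|\le\delta$ and*

$$h(y)\le\mathbb E\xi+5\,\mathbb E\log(1+|D|)+2\log(k+2)+7+3\log(1/\delta).$$

**Proof.** Choose an orthogonal projection $\Pi$ of finite rank whose range contains $F^\perp$ and for which $\mathbb E|D-\Pi D|\le\delta/4$. The mean of an integrable finite-dimensional random vector is a finite convex combination of its values on any event of probability one. Apply this to

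$$\big(\Pi D,\ |D-\Pi D|,\ \xi,\ \log(1+|D|)\big).$$

We may then replace $(D,\xi)$ by a finitely valued pair. This preserves the right-hand side of the claimed inequality, and changes $\mathbb ED$ by a vector of $F$ of norm at most $\delta/2$.

Let $\pi_j$ be the probability of the event $2^j\le1+|D|<2^{j+1}$. When $\pi_j>0$, let $m_j$ and $\xi_j$ be the conditional means of $D$ and $\xi$ on it. Consider the probability vectors on the atoms of this event under which $D$ has mean in $m_j+F$ and $\xi$ has mean $\xi_j$. They form a polytope whose vertices have at most $k+2$ non-zero entries.

The conditional law is the expectation of a random vertex. Average $N_j=\lceil4^{j+2}/\delta^2\rceil$ independent copies of this vertex, and let $y_j$ be the mean of $D$ under the average. Then $y_j\in m_j+F$, and the expected value of $|y_j-m_j|^2$ is at most $4^{j+1}/N_j\le\delta^2/4$. Fix an outcome with $|y_j-m_j|\le\delta/2$. It uses at most $(k+2)N_j$ atoms, so (2) gives

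$$h(y_j)\le\xi_j+\log_2(k+2)+2j+6+2\log_2(1/\delta).$$

Take $y=\sum_j\pi_jy_j$. The assertion follows from (3) and $\sum_jj\pi_j\le\mathbb E\log_2(1+|D|)$. □

Successive approximation, as in the open mapping theorem, removes the error $\delta$.

**Lemma 2.6.** *Let $h$ be approximately convex on $H$, and either lower semicontinuous or bounded above near $0$. Let $F$ be a closed subspace, $r\in(0,1]$ and $T\in\mathbb R$. Suppose that for every $z\in F$ with $|z|\le r$ and every $\delta\in(0,1]$ there is $y\in F$ with*

$$|y-z|\le\delta,\qquad h(y)\le T+3\log(1/\delta).$$

*Then $h(z)\le T+3\log(1/r)+11$ for all $z\in F$ with $|z|\le r/4$.*

**Proof.** Put $z_0=z$ and $\delta_j=2^{-j-3}r$. Let $y_j$ be the point given by the hypothesis for $z_j$ and $\delta_j$, and put $z_{j+1}=2z_j-y_j$. Since $|z_{j+1}-z_j|\le\delta_j$, we have $|z_j|\le r/2$ for all $j$. Moreover,

$$z=\sum_{j<J}2^{-j-1}y_j+2^{-J}z_J. \tag{5}$$

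Suppose that $h$ is bounded above on the closed ball of radius $\rho\le1$ about $0$. Apply the hypothesis to $2z_J$ with $\delta=\rho$, and write $z_J=\frac12y+\frac12(2z_J-y)$. This shows that $\sup_Jh(z_J)<\infty$. Applying (3) to (5) and letting $J\to\infty$ gives

$$h(z)\le\sum_{j\ge0}2^{-j-1}\big(T+3\log(1/\delta_j)+j+1\big)\le T+3\log(1/r)+11.$$

If $h$ is lower semicontinuous, replace $z_J$ by $y_0$ on the right of (5). The resulting points converge to $z$, and the same bound follows. □

## 3 The dimension-free duality theorem

From now on, $f$ is nearly convex with ratio $\alpha$ and $g$ is nearly concave with ratio $\beta$. Both are Borel functions on $X$ with defect $\varepsilon\ge0$. Put

$$\kappa=\frac{2\varepsilon}{\min\{\alpha,1-\alpha,\beta,1-\beta\}}.$$

The primal problem is

$$(P)\qquad v=\inf_{x\in X}\big[f(x)-g(x)\big].$$

**Theorem 3.1.** *Suppose that $v>-\infty$ and that the following conditions hold:*

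*(i) $\mu(\operatorname{dom}(f)\cap\operatorname{dom}(g))>0$;*

*(ii) either $f$ and $-g$ are lower semicontinuous, or they are both bounded above on a compact convex set whose affine hull has positive measure.*

*Then there is $\ell\in\mathcal A$ such that*

$$\mu\{\ell>f+\kappa t\}+\mu\{\ell<g+v-\kappa t\}\le C\exp\big(-e^{t/60}\big)\qquad\text{for all }t\ge0, \tag{6}$$

*where $C$ is an absolute constant. In particular, if $\varepsilon=0$, then $g+v\le\ell\le f$ almost everywhere.*

We first construct a substitute for the value function of $(P)$. Conditions (i) and (ii) serve to bound it near the origin, but the size of that bound will not enter (6).

**Lemma 3.1.** *Assume the hypotheses of Theorem 3.1, with $\kappa=1$ and $v=0$. There are a set $E\subseteq X$ of full measure and an approximately convex function $h:H\to(-\infty,+\infty]$, bounded above near $0$, such that $h(0)\ge-1$ and*

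$$h(x-y)\le f(x)-g(y)\qquad\text{whenever }x,y\in E\text{ and }x-y\in H.$$

**Proof.** By Lemma 2.1, each of $f$ and $-g$ has a dense set of admissible ratios with defect $1/2$. In both cases below we first allow $h$ to take the value $-\infty$. That value is then excluded by the convexity inequality, since $h(0)>-\infty$ and $h<+\infty$ near $0$.

*The semicontinuous case.* Every ratio is now admissible. Take $E=X$ and

$$h(z)=\inf\{f(x)-g(y):x-y=z\}.$$

Only boundedness near $0$ needs proof. Choose a compact set $B\subseteq X$ of positive measure on which $f,-g\le M$, and let $K$ be its closed convex hull, which is compact. Restricting $x,y$ to $K$ in the infimum defines a lower semicontinuous approximately convex function $h_K\ge h$.

Put $Q=\mu(\cdot\,|B)$. By Lemma 2.4, every $z\in H$ with $|z|\le c_B$ equals $b(P)-b(Q)$ for a probability measure $P\le2Q$. Apply Lemma 2.3, and then Lemma 2.5 with $F=H$, $D=U-V$ and $\xi=2M$. This verifies the hypothesis of Lemma 2.6 for $h_K$, with $T$ independent of $z$. Hence $h_K$, and therefore $h$, is bounded above near $0$.

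*The bounded case.* Let $f,-g\le M$ on the compact convex set $K$ in (ii). After a translation, $0\in K$. Put

$$E=\operatorname{span}K=\bigcup_{m\ge1}m(K-K).$$

By Theorem 2.1(c), $\mu(E)=1$. Some set $m(K-K)$ has positive measure, so Lemma 2.2 gives $\rho>0$ with $\sup_{x\in K-K}\theta\cdot x\ge\rho|\theta|$ for all finitely supported $\theta$. By separation in $\mathbb R^I$, the compact convex set $K-K$ contains the ball of radius $\rho$ in $H$.

Define $h(z)$ as the infimum of the numbers $r-r'$ for which there are sequences $x_j\to x$ and $y_j\to y$, lying in one finite-dimensional subspace of $E$, with

$$x-y=z,\qquad f(x_j)\le r,\qquad g(y_j)\ge r'.$$

Constant sequences give $h(x-y)\le f(x)-g(y)$, and hence $h\le2M$ near $0$. Approximating any ratio by admissible ones, separately for $f$ and $-g$, shows that $h$ is approximately convex.

To bound $h(0)$, take such sequences with $x=y$ and fix $s\in(0,1)$. Choose $s_j\to s$ admissible for $f$ and $s_j'\to s$ admissible for $-g$. The vectors $(1-s_j)x_j-(1-s_j')y_j$ tend to $0$ in a finite-dimensional subspace of $E$. For large $j$ they therefore lie in $\frac s2(K-K)\subseteq s_j'K-s_jK$. Thus

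$$(1-s_j)x_j+s_jk_j=(1-s_j')y_j+s_j'k_j'$$

for some $k_j,k_j'\in K$. Since $f\ge g$ at this point,

$$0\le(1-s_j)r-(1-s_j')r'+(s_j+s_j')M+1.$$

Letting $j\to\infty$ and then $s\to0$ gives $r-r'\ge-1$. □

**Proof of Theorem 3.1.** Let $\Phi$ be the convex function which vanishes on $(-\infty,0]$ and has

$$\Phi'(t)=\exp\big(e^{t/50}-1\big)-1\qquad(t\ge0).$$

Then $\omega(\Phi'(t))=t/50$ for $t\ge0$. For $\varepsilon>0$ we shall find $\ell\in\mathcal A$ with

$$\int\Big[\Phi\Big(\frac{\ell-f}{\kappa}\Big)+\Phi\Big(\frac{g+v-\ell}{\kappa}\Big)\Big]d\mu\le C_*, \tag{7}$$

where $C_*$ is absolute. Markov's inequality then gives (6). By scaling and adding a constant to $g$, we may assume that $\kappa=1$ and $v=0$. Let $h$ be given by Lemma 3.1.

*Step 1: a penalized problem.* For an integer $N\ge1$ put $f_N=\max\{f,-N\}$ and $g_N=\min\{g,N\}$. Define $\Phi_N$ by $\Phi_N(0)=0$ and $\Phi_N'=\min\{\Phi',N\}$. The functional

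$$J_N(\ell)=\int\big[\Phi_N(\ell-f_N)+\Phi_N(g_N-\ell)\big]d\mu$$

is finite on $\mathcal A$. By Lemma 2.2 it has a minimizer $\ell$, whose slope we call $\theta$. Put

$$p=\Phi_N'(\ell-f_N),\qquad q=\Phi_N'(g_N-\ell).$$

These functions are bounded, and differentiation of $J_N$ shows that $p-q$ is orthogonal to $\mathcal A$. In particular they have the same integral $m$. If $m=0$, then $J_N(\ell)=0$. Otherwise $P=p\mu/m$ and $Q=q\mu/m$ are probability measures with $b(P)=b(Q)$. Define

$$\tau=\int(\ell-f_N)\,dP+\int(g_N-\ell)\,dQ,\qquad\Lambda=\int\omega(p/m)\,dP+\int\omega(q/m)\,dQ.$$

Both numbers are finite. The integrands in $\tau$ are positive almost everywhere for the respective measures. From $\Phi_N(t)\le t\Phi_N'(t)$ and the choice of $\Phi$ we obtain

$$J_N(\ell)\le m\tau,\qquad\Lambda\le\frac\tau{50}+2\omega(1/m). \tag{8}$$

*Step 2: an inequality in the other direction.* The set $A=\{\omega(p/m)\le2\Lambda\}$ has $P(A)\ge1/2$. Therefore $P_0=P(\cdot\,|A)$ satisfies $P_0\le2P$ and $P_0\le e^d\mu$, where $d=e^{2\Lambda}$. Let $F$ be the subspace given by Lemma 2.4. Its codimension $k$ satisfies $2\log(k+2)\le4\Lambda+3$.

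Let $z\in F$ with $|z|\le1/(4R)$, and take $w$ from Lemma 2.4. The probability measure $P_z=P+wP_0$ satisfies

$$\tfrac12P\le P_z\le\tfrac32P,\qquad b(P_z)-b(Q)=z.$$

Couple $P_z$ and $Q$ by Lemma 2.3, and put $D=U-V$. Then

$$\mathbb ED=z,\qquad\mathbb E\log(1+|D|)\le\tfrac32\Lambda+C.$$

The function $\tilde h(y)=h(y)-\theta\cdot y$ is approximately convex and bounded above near $0$. Almost surely,

$$\tilde h(D)\le\xi:=f_N(U)-g_N(V)-\theta\cdot D.$$

The variable $\xi$ is integrable. By (4) and $P_z\ge P/2$,

$$\mathbb E\xi=-\int(\ell-f_N)\,dP_z-\int(g_N-\ell)\,dQ\le-\frac\tau2.$$

Lemma 2.5 now verifies the hypothesis of Lemma 2.6 for $\tilde h$, with

$$r=\frac1{4R},\qquad T=-\frac\tau2+\frac{15}2\Lambda+4\Lambda+C.$$

Since $\tilde h(0)\ge-1$ and $R$ is absolute, it follows that

$$\tau\le23\Lambda+C. \tag{9}$$

*Step 3: a uniform bound.* Combining (8) and (9) gives $\tau\le C(1+\omega(1/m))$. If $m\le1$, then $m\tau\le C$, because $\omega(s)\le s$. If $m>1$, then $\tau\le C$. In that case we also use $P\{p\ge m/2\}\ge1/2$, which gives

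$$\tfrac12\omega(m/2)\le\int\omega(p)\,dP\le\frac\tau{50}\le C.$$

Hence $m\le C$. In all cases $\min J_N\le C_*$ for an absolute constant $C_*$.

The sets $\{J_N\le C_*\}$ are non-empty and weakly compact, and they decrease with $N$. By monotone convergence, any common element satisfies (7).

Finally, let $\varepsilon=0$. Every positive number is then a defect of $f$ and $g$, so (7) has a solution for every $\kappa>0$. The solution sets are weakly compact and decrease as $\kappa\downarrow0$. A common element satisfies $g+v\le\ell\le f$ almost everywhere. □

To express the theorem through conjugates, define for $\eta>0$ and $\ell\in\mathcal A$

$$f_\eta^*(\ell)=\eta\log\int e^{(\ell-f)/\eta}d\mu,\qquad g_\eta^*(\ell)=-\eta\log\int e^{(g-\ell)/\eta}d\mu.$$

These are the usual exponential smoothings of the convex and concave conjugates.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, one $\ell\in\mathcal A$ satisfies, for every $\eta>0$,*

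$$v-C\kappa\log\Big(2+\frac\kappa\eta\Big)\le g_\eta^*(\ell)-f_\eta^*(\ell)\le-2\eta\log\int e^{-(f-g)/(2\eta)}d\mu.$$

*The second inequality, which is weak duality for the smoothed problems, holds for every $\ell\in\mathcal A$.*

**Proof.** The second inequality follows from the Cauchy–Schwarz inequality. The first is immediate if $\kappa=0$. Otherwise put $W=(\ell-f)^+/\kappa$, with $\ell$ as in (6). Then $\int\exp(\frac12e^{W/60})\,d\mu\le C$. For $\sigma=\kappa/\eta\ge1$ we have

$$\sigma W\le60\sigma\log(120\sigma)+\tfrac12e^{W/60}.$$

Hence $f_\eta^*(\ell)\le C\kappa\log(2+\sigma)$. For $\eta>\kappa$ use $f_\eta^*\le f_\kappa^*$. The same argument bounds $v-g_\eta^*(\ell)$. □

Thus, after smoothing at the scale $\eta=\kappa$, the dual value is at least $v-C\kappa$ in every dimension. The next example shows that this fails for the ordinary dual, and that the doubly exponential form of (6) is optimal.

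**Example 3.1.** Let $\Delta$ be the simplex of probability vectors with $d\ge2$ entries, regarded as a convex body in its affine hull. Let $\mu$ be uniform on $\Delta$. The entropy $S(x)=\sum_ix_i\log_2(1/x_i)$ is concave and approximately convex ([12, Proposition 2.6]). Take $f=g=S$ on $\Delta$, with $f=+\infty$ and $g=-\infty$ elsewhere. Theorem 3.1 applies with $v=0$, $\alpha=\beta=1/2$ and $\varepsilon=1$.

Let $e_1,\dots,e_d$ be the vertices. For $y\in\Delta$ put $x^i=(e_i+y)/2$, and let $x^0$ be the average of these $d$ points. Then

$$S(x^0)\ge\tfrac12\log_2d+\tfrac12S(y),\qquad S(x^i)\le\tfrac12S(y)+1\quad(1\le i\le d).$$

For every affine $\ell$, the oscillation of $S-\ell$ on $\{x^0,\dots,x^d\}$ is therefore at least $\frac12\log_2d-1$. The ordinary Fenchel duality gap is at least this large.

Moreover, one of these points satisfies $|S-\ell|\ge t:=\frac14\log_2d-\frac12$. Each map $y\mapsto x^i$ multiplies volume by $2^{1-d}$. Consequently

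$$\mu\{|S-\ell|\ge t\}\ge\frac{2^{1-d}}{d+1}\ge4^{-d},\qquad\text{where }d=2^{4t+2}.$$

Only the numerical constants in (6) can be improved.

## 4 The case of finite-dimensional spaces and product measures

We call $\mu$ a *product measure* if some sequence of independent continuous linear functionals separates the points of $X$. Every non-degenerate Gaussian measure has this property, since its uncorrelated coordinates are independent. Put

$$v_\mu=\operatorname*{ess\,inf}_{\mu}(f-g)\ge v.$$

**Theorem 4.1.** *Suppose that $X$ is finite-dimensional or that the log-concave measure $\mu$ is a product measure. If $\mu(\operatorname{dom}(f)\cap\operatorname{dom}(g))>0$ and $v_\mu>-\infty$, then some $\ell\in\mathcal A$ satisfies (6) with $v_\mu$ in place of $v$. Condition (ii) is not required.*

Conditioning on finitely many coordinates was used to study convexity on Wiener space in [13]. We use conditional quantiles, which require no integrability.

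**Proof.** Assume that $v_\mu=0$. It suffices to find, for $\varepsilon>0$, an $\ell\in\mathcal A$ with

$$\int\Big[\Phi\Big(\frac{\ell-f}\kappa\Big)+\Phi\Big(\frac{g-\ell}\kappa-1\Big)\Big]d\mu\le C_*. \tag{10}$$

Markov's inequality then gives (6). The case $\varepsilon=0$ follows by weak compactness, as before.

*Finite dimensions.* Let $O$ be the interior of the support of $\mu$. It is convex and has full measure, and the density of $\mu$ is positive on it. We may redefine $f=+\infty$ and $g=-\infty$ outside $O$.

For large $M$, the set $A=\{f\le M,\ g\ge-M\}$ has positive Lebesgue measure. By Steinhaus's argument, both $\alpha A+(1-\alpha)A$ and $\beta A+(1-\beta)A$ contain a neighborhood of any density point of $A$. Hence $f,-g\le M':=M+\varepsilon$ on a closed ball $K\subseteq O$, and (ii) holds.

Let $x\in\operatorname{dom}(f)\cap\operatorname{dom}(g)$ and $s\in(0,1)$. Each point of the open set $(1-s)x+s\operatorname{int}K$ belongs to $(1-s')x+s'K$ for all $s'$ close to $s$. By Lemma 2.1, on this open set

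$$f-g\le(1-s)\big(f(x)-g(x)\big)+2sM'+\kappa.$$

The set has positive measure, so the right-hand side is non-negative. Letting $s\to0$ shows that the modified functions have $\inf(f-g)\ge-\kappa$. Now (7) implies (10).

*Infinite products.* Use the independent functionals as coordinates, and extend $f$ by $+\infty$ and $g$ by $-\infty$ to $\mathbb R^{\mathbb N}$. Let $\nu_n$ be the law of the coordinates after the $n$-th. For $x\in\mathbb R^n$ define the Borel functions

$$f_n(x)=\inf\big\{t\in\mathbb R:\nu_n\{y:f(x,y)\le t\}\ge\tfrac23\big\},$$

$$g_n(x)=\sup\big\{t\in\mathbb R:\nu_n\{y:g(x,y)\ge t\}\ge\tfrac23\big\}.$$

They satisfy $f_n>-\infty$ and $g_n<+\infty$, and they have three further properties.

First, they have the same ratios and defect as $f$ and $g$. Indeed, let $f_n(x)<t$ and $f_n(x')<t'$. The sets $Y=\{f(x,\cdot)\le t\}$ and $Y'=\{f(x',\cdot)\le t'\}$ have measure at least $2/3$. On $\alpha Y+(1-\alpha)Y'$ we have

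$$f(\alpha x+(1-\alpha)x',\cdot)\le\alpha t+(1-\alpha)t'+\varepsilon.$$

By Theorem 2.1(c), this inequality holds on a set of measure at least $2/3$. The argument for $g_n$ is the same.

Second, $f_n\ge g_n$ almost everywhere. This follows from Fubini's theorem, since two sets of measure at least $2/3$ meet in positive measure.

Third, viewed as functions on $\mathbb R^{\mathbb N}$, they converge almost everywhere to $f$ and $g$. To see this, apply the martingale convergence theorem to the indicators of $\{f\le t\}$ and $\{g\ge t\}$ for rational $t$.

Put $f^{(n)}=\sup_{k\ge n}f_k$ and $g^{(n)}=\inf_{k\ge n}g_k$. For large $n$, both are finite on a common set of positive measure. The finite-dimensional case then gives a solution of (10) for $(f_n,g_n)$, which is also a solution for $(f^{(n)},g^{(n)})$. The solution sets for the latter pairs are weakly compact by Lemma 2.2, and they decrease with $n$. A common element satisfies (10) by monotone convergence. □

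For zero defect this is Fenchel's theorem in its familiar form. Define the essential conjugates

$$f_0^*(\ell)=\operatorname*{ess\,sup}_\mu(\ell-f),\qquad g_0^*(\ell)=\operatorname*{ess\,inf}_\mu(\ell-g).$$

**Corollary 4.1.** *Let $\mu$ be a log-concave product measure, for instance a non-degenerate Gaussian measure. Let $f$ and $-g$ be Borel and nearly convex with defect zero, with possibly different ratios. If $\mu(\operatorname{dom}(f)\cap\operatorname{dom}(g))>0$, then*

$$\operatorname*{ess\,inf}_\mu(f-g)=\max_{\ell\in\mathcal A}\big\{g_0^*(\ell)-f_0^*(\ell)\big\}.$$

**Proof.** Every dual value is at most $v_\mu$, which settles the case $v_\mu=-\infty$. Otherwise Theorem 4.1 gives $\ell$ with $g+v_\mu\le\ell\le f$ almost everywhere. □

Taking $f=g$ gives a dimension-free stability theorem for Jensen's equation. The corresponding uniform stability constant grows like $\log n$ ([18]).

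**Corollary 4.2.** *Let $K\subseteq\mathbb R^n$ be a convex body, and let $\varphi:K\to\mathbb R$ be Borel with*

$$\Big|\varphi\Big(\frac{x+y}2\Big)-\frac{\varphi(x)+\varphi(y)}2\Big|\le\varepsilon\qquad(x,y\in K).$$

*Then some affine $\ell$ satisfies, for all $t\ge0$,*

$$\operatorname{vol}\{x\in K:|\varphi(x)-\ell(x)|>4\varepsilon t\}\le C\exp\big(-e^{t/60}\big)\operatorname{vol}(K).$$

**Proof.** Apply Theorem 4.1 to the uniform measure on $K$, with $f=g=\varphi$ on $K$ and $f=+\infty$, $g=-\infty$ elsewhere. □

The last two examples concern the form of the infinite-dimensional statements.

**Example 4.1.** Continuous multipliers do not suffice. Give $\mathbb R^{\mathbb N}$ the standard Gaussian measure. Let $S_k$ consist of those $x$ for which $\ell(x)=\sum_jx_j/j^2$ converges and the averages $(x_1+\dots+x_n)/n$ converge to an element of $\mathbb Z[1/k]$. Let $f=\ell$ with domain $S_2$, and $g=\ell$ with domain $S_3$.

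These domains have full measure, are not convex and have empty interior. Corollary 4.1 applies with ratios $1/2$ and $1/3$, and $\ell$ solves the dual problem with value $0$. A continuous linear functional involves only finitely many coordinates. Hence the ordinary conjugate of $f$ is identically $+\infty$, and the ordinary dual value is $-\infty$.

**Example 4.2.** For general log-concave measures, $v$ cannot be replaced by $v_\mu$ in Theorem 3.1. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, and let $\mu$ be the law of $x=(jU_j-U_1)_{j\ge2}$. Put

$$f(x)=\sup_{j\ge2}(-j-x_j),\qquad g(x)=\inf_{j\ge2}(j-x_j).$$

The functions $f$ and $-g$ are convex and lower semicontinuous, and $v\ge-4$.

By the Borel–Cantelli lemma, $\inf_{j\ge2}j(1\pm U_j)=0$ almost surely. Thus $f=g=U_1$ almost surely, and $v_\mu=0$. However, the square integrable variable $\sum_{j\ge1}U_j/j$ is orthogonal to the constants and to every $x_j$, but not to $U_1$. So no $\ell\in\mathcal A$ satisfies $g\le\ell\le f$ almost everywhere.

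## 5 Conclusions

An error $\varepsilon$ in the definition of near convexity can create a Fenchel duality gap of order $\varepsilon\log n$. We have shown, for Borel functions with finite optimal value, that the dependence on $n$ comes only from sets that are very small for any prescribed log-concave measure charging the feasible set. The doubly exponential bound on their measure is optimal in form. It persists in separable Fréchet spaces under condition (ii), and without that condition for product measures. In the latter case it yields an exact duality theorem, with essential conjugates, when the defect is zero. We do not know whether condition (ii) can be dropped for every infinite-dimensional log-concave measure.
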